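# Packing and Covering with Few Distinct Integral Feasible Flows

Claude

*Autonomous unpublished manuscript*

Key words: network flows, covering and packing, integral decomposition, hardness of approximation

## Abstract

The problems of packing and covering with the integral feasible flows of an $m$-arc supply-demand network can be solved in polynomial time using $O(m)$ distinct flows. It is shown that, unless P = NP, this guarantee is essentially best possible even when two distinct flows suffice. For every fixed $\varepsilon>0$, it is NP-hard to distinguish instances having an optimum solution with two distinct flows from instances in which every optimum solution uses more than $m^{1-\varepsilon}$. For the exact decomposition of a given flow, the method gives a gap of three versus $m^{1/3-\varepsilon}$. For the number of distinct matchings in an optimum packing of bipartite perfect matchings, it gives hardness of approximation within $m^{1/2-\varepsilon}$.

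## 1. Introduction

Let $G=(V,E,a,c)$ be an integral supply-demand network with $m$ arcs. Each node $v$ has an integral net supply $a_v$, each arc $e$ has an integral capacity $c_e\ge0$, and parallel arcs are allowed. An *integral feasible flow* is an integral vector $z$ with

$$z(\delta^+(v))-z(\delta^-(v))=a_v\quad(v\in V),\qquad 0\le z\le c,$$

where $\delta^+(v)$ and $\delta^-(v)$ are the sets of arcs leaving and entering $v$. When $G$ is acyclic we also allow it to be uncapacitated. We write $kG$ for $(V,E,ka,kc)$.

Let $A$ be the matrix whose rows are the integral feasible flows of $G$. Each nonnegative integral weight vector $w$ on $E$ defines two problems:

$$\text{Packing problem } P(A,w):\quad \max\{\mathbf 1\cdot y:\ yA\le w,\ y\ge0\text{ integral}\},$$

$$\text{Covering problem } C(A,w):\quad \min\{\mathbf 1\cdot y:\ yA\ge w,\ y\ge0\text{ integral}\}.$$

The flows $z$ with $y_z>0$ are the *terms* of $y$, and $y_z$ is the *multiplicity* of $z$. In a *fractional* solution the multiplicities may be real, but the terms are still integral flows.

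Since $A$ may have exponentially many rows, a solution is useful only if it has few terms. Answering a question of Weinberger [19], Bixby, Marcotte and Trotter [4] showed that their Algorithm DECOMP finds an optimum solution with $O(m)$ terms in polynomial time. This leaves open whether one can do better on instances that have a much shorter optimum solution.

In Section 2 we show that essentially no improvement is possible. Unless P = NP, no polynomial-time algorithm finds an optimum solution with at most $m^{1-\varepsilon}$ terms, even if one with two terms is known to exist. This holds for acyclic networks with polynomially bounded data, and even if the output may be fractional. Neither the number two nor the exponent one can be improved.

In Section 3 we apply the construction to the exact decomposition problem solved by DECOMP, and to packings of perfect matchings. The exponents obtained there, $1/3$ and $1/2$, are not claimed to be optimal.

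## 2. Sparse solution of $P(A,w)$, $C(A,w)$

We begin with what can be done efficiently. Fulkerson and Weinberger [7] showed that every integral feasible flow in $kG$ is a sum of $k$ integral feasible flows in $G$. Consequently the optimum value $k$ of either problem is computable in polynomial time [4, 19]. For $k>0$, an optimum solution with one term exists exactly when $G$ has a feasible flow $z\le\lfloor w/k\rfloor$ (for covering, $z\ge\lceil w/k\rceil$). This is an ordinary flow problem. At the other extreme, Gijswijt and Regts [8] showed that the terms can always be chosen affinely independent, so $m+1$ suffice.

Earlier lower bounds concern paths and matchings. Decomposing an acyclic flow into the fewest paths is NP-hard [18] and APX-hard [12]; see [5, 9] for approximation algorithms in special cases. Finding a largest flow carried by two paths is NP-hard [2], as is finding a shortest Birkhoff–von Neumann decomposition [6, 14]. Larger gaps are known for sparse solutions of unrestricted linear systems [1], including a recent near-linear gap for the minimum distance of a code [20]. In those problems the matrix is arbitrary and explicit, whereas $A$ must contain all the integral flows of a network.

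Our reduction has two stages and does not use the PCP theorem. The first produces a constraint system in the spirit of the combinatorial gap theorem of Barto and Kozik [3]. It creates the gap by hashing, an idea used for monotone circuits by Marx [16] and in [10]. The second turns the system into a network, using complemented arcs similar to those in Itai's two-commodity reductions [13].

A *projection system* has *left* and *right* variables $g$, each with a finite nonempty domain $J_g$, and a numbered list of constraints. Constraint $i$ consists of a left variable $g$, a right variable $g'$ and a map $\pi_i:J_{g'}\to J_g$. An assignment $(j_g)$ satisfies it if $\pi_i(j_{g'})=j_g$.

For a vector $X$ on $J_{g'}$, let $\pi_iX$ be the vector on $J_g$ obtained by summing over the fibres of $\pi_i$. Throughout, $\|\cdot\|$ is the $\ell_1$-norm, so $\|\pi_iX\|\le\|X\|$. Given integers $K$ and $D$, a *mixed solution* is a family of probability vectors $\mu_g$ on $J_g$, each with at most $K$ nonzero components, such that

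$$\|\mu_g-\pi_i\mu_{g'}\|\le 1/D\quad\text{for every constraint } i.$$

Our first aim is to show that it is hard to distinguish satisfiable systems from systems with no mixed solution, even when $K$ is almost the size of the whole system. We use two published results.

*Expansion* (Guruswami, Umans and Vadhan [11, Theorem 3.3]). Let $F$ be a field with $q$ elements, let $Q\in F[Z]$ be irreducible of degree $n$, and let $h,s$ be positive integers. For $f\in F[Z]$ of degree less than $n$ and $\alpha\in F$, put

$$\Gamma_\alpha(f)=\big((f^{h^d}\bmod Q)(\alpha):\ d=0,\dots,s-1\big)\in F^s.$$

Then every set $S$ of at most $h^s$ such polynomials satisfies

$$\sum_{\alpha\in F}|\Gamma_\alpha(S)|\ge\big(q-(n-1)(h-1)s\big)|S|.$$

*Projections* (Loomis and Whitney [15]). If $S\subseteq F^{s+1}$, and $S^d\subseteq F^s$ arises from $S$ by deleting coordinate $d$, then $|S|^s\le\prod_{d=1}^{s+1}|S^d|$.

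Fix a positive integer $t$. We reduce from the NP-complete subset sum problem.

**Algorithm SYSTEM:**

**Input:** Positive integers $b_0,b_1,\dots,b_n$ with $n\ge2$. The question is whether $\sum_{l=1}^n u_lb_l=b_0$ for some $u\in\{0,1\}^n$.

**Output:** A projection system and integers $K,D$.

- **Step 0:** Set $s=15t$. Let $N$ be the least power of 2 exceeding both the input length and a sufficiently large constant depending only on $t$. Set
$$h=N^{s^2},\qquad q=hN^{2s+2},\qquad K=N^{s^4-2s-3},\qquad D=N^{6s^3}.$$

- **Step 1:** Construct $F$ and $Q$. Assign distinct primes $p_\alpha\le q^2$ to the elements $\alpha\in F$. Define
$$B_\alpha=F^s\times\mathbb Z/p_\alpha\mathbb Z,\qquad \beta_{\alpha,l}=\big(\Gamma_\alpha(Z^{l-1}),\ b_l\bmod p_\alpha\big)\in B_\alpha .$$
For a tuple $T$ of field elements, let $B_T$ be the product of the corresponding groups, and let $\beta_{T,l}\in B_T$ be the tuple of the corresponding $\beta_{\alpha,l}$.

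- **Step 2:** For $T\in F^s\cup F^{s+1}$ and $0\le l\le n$, create a left variable $(T,l)$. Its domain is $\{0\}$ if $l=0$, and $B_T$ if $0<l<n$. If $l=n$, its domain consists of the elements of $B_T$ whose residue component is $b_0\bmod p_\alpha$ for every entry $\alpha$ of $T$.

- **Step 3:** For $W\in F^{s+1}$ and $1\le l\le n$, create a right variable $[W,l]$ with domain
$$\{(v,\xi):\ v\in J_{(W,l-1)},\ \xi\in\{0,1\},\ v+\xi\beta_{W,l}\in J_{(W,l)}\}.$$
Give it $s+3$ constraints. The first two require $(W,l-1)$ to equal $v$ and $(W,l)$ to equal $v+\xi\beta_{W,l}$. For $d=1,\dots,s+1$, let $W^d$ be $W$ with entry $d$ deleted, and require $(W^d,l)$ to equal $v+\xi\beta_{W,l}$ with entry $d$ deleted. □

Irreducible polynomials in characteristic 2 can be found deterministically in polynomial time [17], so the algorithm is polynomial for fixed $t$. The numbers of variables and of constraints are each at most $N^2q^{s+1}\le D$. Every domain is nonempty and has at most

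$$2q^{(s+1)(s+2)}=2N^{s^4+5s^3+10s^2+10s+4}\le DK$$

elements. Also $K\ge D^t$.

For a binary word $u$ of length $l\le n$, put $\varphi_T(u)=u_1\beta_{T,1}+\dots+u_l\beta_{T,l}$. Suppose $u$ solves the subset sum instance. Assign $\varphi_T(u_1\dots u_l)$ to $(T,l)$, and assign $(\varphi_W(u_1\dots u_{l-1}),u_l)$ to $[W,l]$. This satisfies every constraint.

For the converse, we first check that $\varphi_T$ is nearly injective on average. Put $\theta=nhs/q$. If $S$ is a set of at most $h^{sd}$ words of equal length, and $T$ is uniform in $F^d$, then

$$\mathbb E\,|\varphi_T(S)|\ge(1-\theta)^d|S|.\tag{1}$$

We use induction on $d$, the case $d=0$ being trivial. Since $h$ and $q$ are powers of 2, the map $\Gamma_\alpha$ is additive. Hence the first component of $\varphi_\alpha(u)$ is $\Gamma_\alpha(\sum_l u_lZ^{l-1})$. Divide $S$ into at most $h^{s(d-1)}$ parts of size at most $h^s$. For each $\alpha$, form $S_\alpha$ by keeping, in each part, one word for each value of $\varphi_\alpha$ taken there. Expansion gives $\mathbb E|S_\alpha|\ge(1-\theta)|S|$. Each fibre of $\varphi_\alpha$ in $S_\alpha$ has at most $h^{s(d-1)}$ words. Applying the induction hypothesis to these fibres, with the other $d-1$ entries of $T$, proves (1).

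Now suppose that the subset sum instance has no solution, but that the system has a mixed solution $\mu$. For $T\in F^s$ and a word $u$ of length $l$, let $M_T(u)$ be the probability that $\mu_{(T,l)}$ gives to $\varphi_T(u)$. This is zero if $\varphi_T(u)$ lies outside the domain. Put

$$\eta=N^{-2s},\qquad\lambda_0=1/(N^2K).$$

A *scale* is one of the numbers $1,\frac12,\frac14,\dots,\lambda_0$. There are at most $s^4\log_2N$ scales. Call $u$ *$\lambda$-popular* if $M_T(u)\ge\lambda$ for at least a fraction $\eta$ of all $T\in F^s$. For every scale $\lambda$ we claim:

(a) at most $2/(\lambda\eta)$ words of any one length are $\lambda$-popular;

(b) the empty word is $\lambda$-popular, and no word of length $n$ is;

(c) if $u$ is not $\lambda$-popular, then at most a fraction $\eta^{1+1/s}$ of all $W\in F^{s+1}$ satisfy $\min_dM_{W^d}(u)\ge\lambda$.

If (a) fails, take a set $S$ of $2/(\lambda\eta)+1$ popular words of equal length. Then $|S|\le2N^{s^4-1}+1\le h^{s^2}$, so (1) applies with $d=s$. A probability vector has at most $1/\lambda$ components that are at least $\lambda$. Thus, for each $T$, at most $1/\lambda+|S|-|\varphi_T(S)|$ words of $S$ have $M_T(u)\ge\lambda$. Averaging over $T$ gives

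$$\eta|S|\le1/\lambda+s\theta|S|.$$

As $s\theta\le s^2N^{-2s-1}\le\eta/2$, this contradicts the size of $S$.

The first part of (b) is clear. If $u$ has length $n$, then $\sum u_lb_l-b_0$ is a nonzero integer with fewer than $N$ prime divisors. For $M_T(u)$ to be positive, the prime assigned to the first entry of $T$ must be one of them. This holds for at most a fraction $N/q<\eta$ of all $T$.

For (c), every projection of the set of such $W$ has at most $\eta q^s$ elements. The Loomis–Whitney inequality therefore bounds its size by $\eta^{1+1/s}q^{s+1}$.

Fix $W\in F^{s+1}$, and consider the $(s+3)n$ constraints at $[W,1],\dots,[W,n]$. They form a tree, provided we use a separate copy of $(W^d,l)$ for each $d$. The two distributions on any edge of this tree can be coupled so that its constraint fails with probability at most $1/D\le N^{-2}$. Composing these couplings along the tree gives a random assignment with marginals $\mu_g$.

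Call the assignment *good* if all these constraints hold and every copy of every $(W^d,l)$ receives a value of $\mu$-probability at least $\lambda_0$. The latter condition fails at a given copy with probability at most $K\lambda_0=N^{-2}$. Thus the assignment is good with probability at least $1-(2s+4)n/N^2\ge1/2$.

Let $\xi_l$ be the bit assigned at $[W,l]$. In a good assignment, each $(W^d,l)$ receives $\varphi_{W^d}(\xi_1\dots\xi_l)$. Let $\nu(u)$ be the probability that the assignment is good and $\xi_1\dots\xi_n$ begins with $u$. If $\nu(u)>0$, let $\lambda(u)$ be the largest scale not exceeding $\max\{\nu(u),\lambda_0\}$. Then

$$\nu(u)<2\lambda(u),\qquad\min_dM_{W^d}(u)\ge\lambda(u),\tag{2}$$

and $\lambda(u)$ does not increase when $u$ is extended.

Let $\partial_\lambda$ be the set of words that are not $\lambda$-popular, but become so when their last bit is deleted. This set does not depend on $W$, and (a) gives $|\partial_\lambda|\le4n/(\lambda\eta)$.

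By (b), the word of a good assignment has a shortest prefix $u$ that is not $\lambda(u)$-popular, and $u$ is nonempty. The preceding prefix is popular at its own scale, which is at least $\lambda(u)$. Therefore $u\in\partial_{\lambda(u)}$. Using (2), we obtain

$$\frac12\le\sum_\lambda2\lambda\,\big|\{u\in\partial_\lambda:\ \min_dM_{W^d}(u)\ge\lambda\}\big|.$$

Average this over $W$ and apply (c). The result is

$$\frac12\le\sum_\lambda 2\lambda\cdot\frac{4n}{\lambda\eta}\cdot\eta^{1+1/s}\le\frac{8s^4\log_2N}{N},$$

which is false for large $N$. We have proved

**Lemma 1.** *For fixed $t$, Algorithm SYSTEM produces in polynomial time a projection system and polynomially bounded integers $D$ and $K\ge D^t$. The system has at most $D$ variables, at most $D$ constraints, and domains of size at most $DK$. It is satisfiable if the subset sum instance is solvable, and otherwise it has no mixed solution.* □

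By Step 0, we may assume that $D$ exceeds any prescribed constant.

We next build the network. Its design makes every term of multiplicity greater than one encode an assignment, while optimality forces these assignments to be consistent on average.

**Algorithm NETWORK:**

**Input:** The output of Algorithm SYSTEM.

**Output:** An uncapacitated network $G$ and weights $w$.

- **Step 0:** Set $k=8DK$.

- **Step 1:** For each variable $g$, let $i_1<\dots<i_d$ be the constraints involving it. Create nodes $p_g,r_g$, and nodes $p^i_{gj},r^i_{gj}$ for $j\in J_g$ and $i\in\{i_1,\dots,i_d\}$. Every $p$-node has supply $1$, and every $r$-node has supply $-1$. For each $j$, create the *gates* $(p^i_{gj},r^i_{gj})$ and the *lane* $(g,j)$, consisting of the $d+1$ arcs
$$(p_g,r^{i_1}_{gj}),\ (p^{i_1}_{gj},r^{i_2}_{gj}),\ \dots,\ (p^{i_d}_{gj},r_g).$$
If $d=0$, the lane is a single arc $(p_g,r_g)$.

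- **Step 2:** For each constraint $i$, create nodes $\sigma_i,\sigma'_i,\tau_i$ with supplies $k,0,-k$. Create a *bypass* $(\sigma_i,\tau_i)$ and $k$ parallel *thin* arcs $(\sigma_i,\sigma'_i)$.

- **Step 3:** For each constraint $i$, with left variable $g$ and right variable $g'$, create three kinds of *probe* arcs:
  - *entry* arcs $(\sigma'_i,p^i_{gj})$ for $j\in J_g$;
  - *middle* arcs $(r^i_{g,\pi_i(j')},p^i_{g'j'})$ for $j'\in J_{g'}$;
  - *exit* arcs $(r^i_{g'j'},\tau_i)$ for $j'\in J_{g'}$.

- **Step 4:** Set $w=1$ on thin arcs, $w=k(k-1)$ on bypasses, and $w=k$ on all other arcs. □

The network has $k\le m\le17D^2K$ arcs. It is acyclic: list the nodes $\sigma_i$, then the $\sigma'_i$, the left $p$-nodes, the left $r$-nodes, the right $p$-nodes, the right $r$-nodes, and finally the $\tau_i$.

The arcs in the same position on the lanes of $g$ form a *layer*. For a vector $x$ on the arcs, let $X_g^i\in\mathbb R^{J_g}$ list its values on the layer in position $1+|\{l:i_l\le i\}|$. This is defined for $i=0$ and for every constraint $i$, whether or not $i$ involves $g$.

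When $i$ does involve $g$, let $I_g^i(j)$ be the total of $x$ on probe arcs entering $p^i_{gj}$, and let $O_g^i(j)$ be its total on probe arcs leaving $r^i_{gj}$. For a flow in $\kappa G$, conservation at these two nodes says

$$X_g^i(j)-I_g^i(j)=X_g^{i-1}(j)-O_g^i(j)=\kappa-x(p^i_{gj},r^i_{gj}).\tag{3}$$

We first show that the optimum value of $P(A,w)$ is always $k$. The arcs leaving $\sigma_i$ have total weight $k^2$, so even a fractional packing has value at most $k$.

To attain this value, define $x^\circ$ as follows. Saturate all gates, thin arcs and bypasses, and put $k$ units on one middle arc of each constraint. Then (3), with $\kappa=k$, prescribes $X_g^{i-1}=O_g^i$ for left variables and $X_{g'}^i=I_{g'}^i$ for right variables. No layer is prescribed twice. Put $k$ units on one arc of each remaining layer, and use (3) to define the entry and exit flows. Now $x^\circ\le w$ is an integral feasible flow in $kG$. By [7], it yields a packing of value $k$.

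Suppose next that an assignment $(j_g)$ satisfies the system. Define flows $z^1,z^2$, both equal to $1$ on the lanes $(g,j_g)$ and on the gates with $j\ne j_g$. In addition, $z^1$ sends $k$ units along each bypass. The flow $z^2$ instead sends one unit along each thin arc, and then $k$ units along each path

$$\sigma'_i,\ p^i_{gj_g},\ r^i_{gj_g},\ p^i_{g'j_{g'}},\ r^i_{g'j_{g'}},\ \tau_i .$$

This path exists because constraint $i$ is satisfied. Both flows are feasible, and

$$(k-1)z^1+z^2\le w.\tag{4}$$

Thus there is an optimum packing with two terms.

The converse rests on an estimate that we shall use again in Section 3. Let $x\ge0$ and $\gamma\ge0$ satisfy the following conditions:

(i) the first and last layers of all variables carry the same total $\kappa\in[k-\gamma,k]$;

(ii) for each constraint $i$, the entry arcs and the exit arcs carry the same total $f_i\in[k-\gamma,k]$;

(iii) whenever $i$ involves $g$, the vectors $X_g^i-I_g^i$ and $X_g^{i-1}-O_g^i$ equal a common vector $\rho_g^i$, whose negative part has norm at most $\gamma$.

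Every layer of a left variable, except the first, has the form $I_g^i+\rho_g^i$. Every layer of a right variable, except the last, has the form $O_{g'}^i+\rho_{g'}^i$. Hence every layer carries at least $k-2\gamma$.

The sum $\sum_g\|X_g^i\|$ does not depend on $i$. Indeed, in passing from $i-1$ to $i$, the entry flow cancels the exit flow, and the middle flow is subtracted at one variable and added at the other. At $i=0$ every summand is $\kappa\le k$. There are at most $D$ variables, so every layer carries at most $k+2D\gamma$.

It follows that the components of each $\rho_g^i$ sum to at most $(2D+1)\gamma$, and therefore $\|\rho_g^i\|\le(2D+3)\gamma$. Finally, the middle arcs give $O_g^i=\pi_iI_{g'}^i$, whence $X_g^{i-1}-\pi_iX_{g'}^i=\rho_g^i-\pi_i\rho_{g'}^i$. This proves

**Lemma 2.** *Under (i)–(iii), every layer carries between $k-2\gamma$ and $k+2D\gamma$ units, and every constraint satisfies*
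$$\|X_g^{i-1}-\pi_iX_{g'}^i\|\le(4D+6)\gamma.\qquad\square$$

Put $\Delta=1/(64D^2)$. Let $y$ be a fractional packing with at most $K$ terms and value $\kappa\ge k-\Delta$. We shall obtain a mixed solution from $y$.

The flow $x=yA$ satisfies (i)–(iii) with $\gamma=k\Delta$. Condition (i) is conservation at $p_g$ and $r_g$. In (ii), both totals equal $\kappa k-x(\sigma_i,\tau_i)$. This is at least $k-k\Delta$ by the weight of the bypass, and at most $k$ by the weights of the thin arcs. For (iii), equation (3) shows that each of the at most $DK\le k$ components of $\rho_g^i$ is at least $-\Delta$.

Call a term $z$ *heavy* if $y_z>1$. Since $z$ is integral, a heavy term vanishes on the thin arcs, and hence on the entry arcs. The nodes of any one variable have total supply zero. Thus $z$ also vanishes on the middle arcs, and then on the exit arcs. By (3), $z$ is constant along each lane. As $p_g$ has supply one, $z$ uses exactly one lane of each variable.

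Let $Y_g(j)$ be the total multiplicity of the heavy terms using lane $(g,j)$. Each $Y_g$ has at most $K$ nonzero components. All the $Y_g$ have the same norm $\omega$, the total multiplicity of the heavy terms, and

$$\omega\ge k-\Delta-K\ge k/2.$$

Every layer $X$ of $g$ satisfies $X\ge Y_g$. Lemma 2 therefore gives

$$\|X-Y_g\|=\|X\|-\omega\le(2D+1)\gamma+K.$$

Put $\mu_g=Y_g/\omega$. The second part of Lemma 2 now yields

$$\|\mu_g-\pi_i\mu_{g'}\|\le\frac{(8D+8)\gamma+2K}{k/2}\le32D\Delta+\frac{4K}{k}=\frac1D .$$

So $\mu$ is a mixed solution, and we have

**Lemma 3.** *If the system has no mixed solution, then every fractional packing of value at least $k-1/(64D^2)$ has more than $K$ terms.* □

Since $m\le17D^2K\le K^{1+3/t}$, a sufficiently large fixed $t$ gives $K\ge(m+1)^{1-\varepsilon}$. All supplies and weights have absolute value at most $m^2$.

For covering, first impose the capacity $c_e=k$ on every arc. This preserves $z^1$, $z^2$ and $x^\circ$, and can only remove rows of $A$, so all our conclusions still hold. Next replace $a_v$ by $c(\delta^+(v))-c(\delta^-(v))-a_v$, and replace $w$ by $kc-w\ge0$. The map $z\mapsto c-z$ is a bijection between the old and new integral feasible flows. It takes packings of value $k$, integral or fractional, exactly to coverings of value $k$.

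Finally, add a separate arc of capacity one and weight $k$, from a new unit source to a new unit sink. This excludes coverings of value less than $k$. Together with Lemma 1 and (4), these observations establish our main result.

**Theorem 1.** *Fix $\varepsilon>0$. For each of $P(A,w)$ and $C(A,w)$, on acyclic networks with $m$ arcs and data bounded by a polynomial in $m$, it is NP-hard to distinguish the following cases:*

1. *there is an integral optimum solution with two terms;*
2. *every optimum solution, integral or fractional, has more than $m^{1-\varepsilon}$ terms.*

*For $P(A,w)$ the network may be taken uncapacitated.* □

## 3. Related applications

In an acyclic network every integral feasible flow is minimal, since there is no nonzero nonnegative circulation. Theorem 1 therefore applies also to packing with the minimal integral solutions of a totally unimodular system, the more general problem treated in [4, Section 3].

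Consider next the problem that DECOMP solves directly. We are given an integral feasible flow $x$ in $kG$, and must write $x=\sum y_zz$ with $\sum y_z=k$. Here the existence of an integral decomposition $x=n_1z^1+n_2z^2$ can be tested in time polynomial in $k$ and the input length. Try each pair with $n_1+n_2=k$, and divide out its greatest common divisor, which must divide $x$. The residue $z^0$ of $z^1$ modulo $n_2$ is then determined. Substituting $z^1=z^0+n_2u$ leaves an integral flow problem in $u$ with upper and lower bounds.

With three terms the situation changes. Take the output $G,w$ of Algorithm NETWORK, and put

$$R=64D^2K,\qquad k^+=Rk+1,\qquad d_v=R\big(w(\delta^+(v))-w(\delta^-(v))\big)-k^+a_v .$$

The $d_v$ sum to zero. Let $B$ be the sum of the positive ones. Form an uncapacitated acyclic network $G^+$ by adding a source $\sigma$ of supply $B$, a sink $\tau$ of supply $-B$, and an arc $(\sigma,\tau)$. Also add $d_v$ parallel arcs $(\sigma,v)$ when $d_v>0$, and $|d_v|$ parallel arcs $(v,\tau)$ when $d_v<0$.

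Let $x^+$ equal $Rw$ on the old arcs, $RkB$ on $(\sigma,\tau)$, and $1$ on the other new arcs. Then $x^+$ is an integral feasible flow in $k^+G^+$.

To bound the size of $G^+$, note that $d_v+a_v$ is $R$ times the net outflow of $w-x^\circ$ at $v$. Every component of $w-x^\circ$ lies between $0$ and $k$. Hence $\sum_v|d_v|=O(Rmk)$, and $G^+$ has $O(D^5K^3)$ arcs.

If the system is satisfiable, extend $z^1$ and $z^2$ by $B$ units on $(\sigma,\tau)$. By (4), the vector

$$z^3=x^+-R(k-1)z^1-Rz^2$$

is nonnegative. It is therefore an integral feasible flow in $G^+$, and $x^+$ has a decomposition with three terms.

Conversely, take a fractional decomposition of $x^+$ with at most $K$ terms. A term using a new arc other than $(\sigma,\tau)$ has multiplicity at most one. Discard these terms, restrict the others to $G$, and divide their multiplicities by $R$. This gives a fractional packing of value at least $k-K/R=k-\Delta$. By Lemma 3, the system has a mixed solution. Taking $t$ large gives

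**Theorem 2.** *Fix $\varepsilon>0$. Let $G$ be an uncapacitated acyclic network with $m$ arcs, and let $x$ be an integral feasible flow in $kG$, with all data polynomially bounded. It is NP-hard to distinguish whether $x$ has an integral decomposition with three terms, or every fractional decomposition has more than $m^{1/3-\varepsilon}$ terms.* □

The flows used so far have large components. As a further application, we show that a gap of nearly $\sqrt m$ remains when the rows of $A$ are the perfect matchings of a bipartite graph. Put $k^*=k^2+k$. Take $k$ copies of the output of Algorithm NETWORK, and make three changes.

- Give each $\sigma_i$ supply $1$ and each $\tau_i$ supply $-1$. Give each bypass weight $k^2$.
- Give each $p_g$ and $r_g$ supply zero. For each variable $g$, add a unit source $p_g^*$ and a unit sink $r_g^*$, shared by all copies. Add the arc $(p_g^*,r_g^*)$ and, in each copy, the arcs $(p_g^*,p_g)$ and $(r_g,r_g^*)$. All these arcs have weight $k$.
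- Give each gate $(p,r)$ weight $k^2$. Add a *detour* $p,p',r',r$ through two new nodes of supply zero, with arcs of weight $k$. The probe arcs that entered $p$ now enter $p'$, and those that left $r$ now leave $r'$.

Every source now has supply one and no entering arc. Every sink has demand one and no leaving arc. Form a bipartite graph with a vertex $v^+$ for each non-sink $v$, and a vertex $v^-$ for each non-source $v$. Each arc $(u,v)$ gives an edge $u^+v^-$ of the same weight. Each node $v$ of supply zero gives an edge $v^+v^-$ of weight $k^*$.

The perfect matchings correspond exactly to the integral feasible flows that send at most one unit through each node. The graph has $O(D^3K^2)$ edges. The weights at any $\sigma_i$ show that no packing has value greater than $k^*$.

If $(j_g)$ satisfies the system, the following $2k$ terms form a packing of value $k^*$.

- For each copy, take one term of multiplicity $k$. It uses every bypass, and every gate of the other copies. In its own copy it uses the arcs $(p_g^*,p_g)$ and $(r_g,r_g^*)$, the lanes $(g,j_g)$, and the detours with $j\ne j_g$.
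- For $l=1,\dots,k$, take one term of multiplicity one. It uses every arc $(p_g^*,r_g^*)$ and every gate. In each copy it also sends one unit from each $\sigma_i$ to $\tau_i$, along the $l$th thin arc and the probe arcs and arcs $(p',r')$ belonging to the assignment.

Indeed, these terms place a load of $k^2$ on each gate and bypass, $1$ on each thin arc, and at most $k$ on every other arc.

Conversely, suppose that a fractional packing of value $k^*$ has at most $L=kK/(2D)$ terms. Its total flow $x$ saturates every arc at the nodes $p_g^*$, $r_g^*$ and $\sigma_i$. Conservation at $\{p,p'\}$ and at $\{r,r'\}$ gives (3), with right-hand side $k^*-x(p,r)-x(p',r')\ge0$. Thus Lemma 2 applies in every copy with $\gamma=0$.

Heavy terms again vanish on all probe arcs. The argument is the same as before, applied to the nodes of a variable $g$ in all copies together with $p_g^*$ and $r_g^*$. So, for each $g$, a heavy term uses either $(p_g^*,r_g^*)$ or one lane in one copy.

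In each copy define $Y_g$ as before, and let $n_g$ be the number of heavy terms contributing to it. For fixed $g$, the numbers $n_g$ sum over the copies to at most $L$. The same is true of the nonnegative numbers $k-\|Y_g\|$, since the terms that are not heavy have total multiplicity at most $L$. Hence some copy satisfies

$$\sum_g\big(n_g+k-\|Y_g\|\big)\le2DL/k=K.$$

In this copy put $\mu_g=Y_g/\|Y_g\|$. Then $\mu_g$ has at most $K$ nonzero components, and $\|\mu_g-X/k\|\le2K/k$ for every layer $X$ of $g$. By Lemma 2,

$$\|\mu_g-\pi_i\mu_{g'}\|\le4K/k\le1/D,$$

so $\mu$ is a mixed solution.

It follows that an algorithm returning an optimum packing with at most $L/(2k)=K/(4D)$ times the least possible number of terms would decide subset sum. Taking $t$ large gives

**Theorem 3.** *Fix $\varepsilon>0$. Let the rows of $A$ be the perfect matchings of a bipartite graph with $m$ edges, parallel edges being allowed, and let $w$ be polynomially bounded. It is NP-hard to find an optimum solution of $P(A,w)$ whose number of terms is within a factor $m^{1/2-\varepsilon}$ of the least possible.* □
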